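\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath,booktabs,graphicx}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\subopt}{{\mathsf{subopt}}}
\newcommand{\gap}{{\mathsf{gap}}}
\newcommand{\fw}{{\textnormal{\texttt{FW}}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
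\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Open-Loop Step-Lengths and the Limits of Step-Size Acceleration for the Frank-Wolfe Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A change of step-size can improve the convergence exponent of the Frank-Wolfe algorithm (\fw{}). We ask on which feasible regions it can produce convergence faster than every polynomial. We work in fixed dimension $n$, with objectives $f(\xx)=h(A\xx)$, where $h$ is smooth and strongly convex. For semialgebraic convex bodies, the answer is determined by strict convexity.

On every uniformly convex set, and hence on every strictly convex semialgebraic body, one randomized step-size rule almost surely attains a Frank-Wolfe gap of at most $\exp(-t^{c_n})$ for all large $t$, where $c_n=4^{-(n+1)}$. The rule normalizes a predetermined random sequence of step-lengths, and its only parameter is $n$. The location of the optimizer is unrestricted. In this generality, line-search has worst-case rate $\Theta(t^{-2})$ even on strongly convex sets. The guarantee is asymptotic and its threshold is very large.

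On every convex body that is not strictly convex, there are an objective of the same class and a linear minimization oracle returning extreme points for which every step-size sequence has error $\Omega(t^{-2})$.

Finally, for each $r\in\,]0,1[$ we give an instance in $\R^3$ with strong $(12,r)$-growth on which every step-size sequence has error $\Omega(t^{-1/(1-r)})$, provided the oracle returns extreme points. Under this growth property, the log-adaptive open-loop step-size of Wirth, Pe\~na, and Pokutta is therefore worst-case optimal among all step-size rules, up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

Let $\cC\subseteq\R^n$ be compact and convex, let $f$ be convex with Lipschitz gradient on $\cC$, and consider
\begin{equation}\label{eq.opt}\tag{OPT}
\min_{\xx\in\cC}f(\xx).
\end{equation}
The \emph{Frank-Wolfe algorithm} (\fw{}) \cite{frank,levitin}, stated as Algorithm~\ref{alg:fw}, accesses $\cC$ through a \emph{linear minimization oracle} (LMO). The oracle dictates the direction of each move, so the step-size $\eta_t$ is the only choice left to the user. The standard choices give the rate $\cO(t^{-1})$ \cite{jaggi}.

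\begin{algorithm}[ht]
\caption{Frank-Wolfe algorithm (\fw{})}\label{alg:fw}
\begin{algorithmic}
\State {\bf Input:} $\xx_0\in\cC$.
\For{$t\in\N$}
\State $\vv_t\gets$ a point of $\argmin_{\vv\in\cC}\ip{\nabla f(\xx_t)}{\vv}$
\State $\xx_{t+1}\gets\xx_t+\eta_t(\vv_t-\xx_t)$, where $\eta_t\in[0,1]$
\EndFor
\end{algorithmic}
\end{algorithm}

This choice can change the exponent. The classical lower bounds on polytopes \cite{canon,wolfe} concern line-search, and open-loop step-sizes $\eta_t=\frac{\ell}{t+\ell}$ bypass them, reaching $\cO(t^{-2})$ under nondegeneracy assumptions \cite{bach21,wkp}. In search of an optimal default, Wirth, Pe\~na, and Pokutta \cite{source} analyzed the log-adaptive step-size
\begin{equation}\label{eq.log}
\eta_t=\frac{2+\log(t+1)}{t+2+\log(t+1)}.
\end{equation}
Under the strong $(M,r)$-growth property \cite{pena,wpp} it has rate $\tilde\cO(t^{-1/(1-r)})$ if $r<1$, and it beats every polynomial if $r=1$. The main example of the case $r=1$ is a strongly convex set on which $\nabla f$ does not vanish.

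If the set is only uniformly convex, or if the gradient may vanish, the known rates for \fw{} are polynomial, even for strongly convex objectives. Line-search gives $\cO(t^{-2})$ on strongly convex sets \cite{garber} and $\cO(t^{-q/(q-1)})$ on $q$-uniformly convex sets \cite{kerdreux}. These rates are tight for line-search already in the plane, the second one for $q\ge3$ \cite{halbey1,halbey2}. Such lower bounds leave open whether the obstacle is the step-size rule or the Frank-Wolfe direction itself.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Earlier rate for \fw{} & This paper & \\
\midrule
Strongly convex set & $\Theta(t^{-2})$, line-search \cite{garber,halbey1} & $\exp(-t^{c_n})$ & Theorem~\ref{thm:upper}\\
$q$-uniformly convex set & $\cO(t^{-q/(q-1)})$, line-search \cite{kerdreux} & $\exp(-t^{c_n})$ & Theorem~\ref{thm:upper}\\
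The same, $q>2$, $\nabla f\ne0$ on $\cC$ & $\tilde\cO(t^{-q/(q-2)})$, log-adaptive \cite{source} & $\exp(-t^{c_n})$ & Theorem~\ref{thm:upper}\\
Extreme points not dense in $\partial\cC$ & $\cO(t^{-1})$ \cite{jaggi} & $\Omega(t^{-2})$, all step-sizes & Theorem~\ref{thm:flat}\\
Strong $(M,r)$-growth, $0<r<1$ & $\tilde\cO(t^{-1/(1-r)})$, log-adaptive \cite{source} & $\Omega(t^{-1/(1-r)})$, all step-sizes & Theorem~\ref{thm:growth}\\
\bottomrule
\end{tabular}}
\caption{Worst-case rates for smooth and strongly convex objectives. Here $c_n=4^{-(n+1)}$, and $\tilde\cO$ hides polylogarithmic factors. The new upper bounds hold almost surely for large $t$. Each new lower bound holds on one fixed instance and assumes that the LMO returns extreme points.}
\label{table:results}
\end{table}

This paper separates the two obstacles. For the upper bound we prescribe the \emph{length} of each step instead of its size. Writing $D_f$ for the Bregman divergence of $f$, we take
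\begin{equation}\label{eq.rule}
\eta_t=\min\left\{1,\frac{\lambda_t}{\sqrt{D_f(\vv_t,\xx_t)}}\right\},
\end{equation}
with $\eta_t=0$ if the denominator vanishes. The lengths $\lambda_t$ follow a random pattern that can be drawn before the run. Because of the denominator, \eqref{eq.rule} is not an open-loop step-size in the sense of \cite{source}. It is, however, affine-covariant, and it uses no constants of $f$ or $\cC$, no line-search, and no additional LMO calls.

Call $f$ \emph{admissible} if $f(\xx)=h(A\xx)$, where $A$ is linear and $h$ is strongly convex with Lipschitz gradient on $A\cC$. This covers all smooth and strongly convex objectives, as well as least-squares and logistic regression with an arbitrary design matrix. We make three contributions, which Table~\ref{table:results} summarizes.

\begin{enumerate}
\item \textbf{Superpolynomial convergence:} If $\cC$ is uniformly convex and $f$ is admissible, then almost surely the best Frank-Wolfe gap under \eqref{eq.rule} is at most $\exp(-t^{c_n})$ for all large $t$. If the lengths are rescaled once per epoch using the current gap, the bound holds for the last iterate (Theorem~\ref{thm:upper}).

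\item \textbf{A dichotomy:} Suppose that the extreme points of a convex body are not dense in its boundary. Then some smooth and strongly convex objective forces error $\Omega(t^{-2})$ for every step-size sequence and every LMO returning extreme points (Theorem~\ref{thm:flat}). We deduce that step-sizes give superpolynomial convergence on a semialgebraic convex body, for all admissible objectives and all LMOs, if and only if the body is strictly convex (Theorem~\ref{thm:dichotomy}).

\item \textbf{Optimality of the log-adaptive step-size:} For $0<r<1$, strong $(M,r)$-growth alone permits no exponent better than $1/(1-r)$ when the LMO returns extreme points. This holds for a projection problem in $\R^3$, even if the step-sizes are chosen with full knowledge of the instance (Theorem~\ref{thm:growth}).
\end{enumerate}

Some dependence on the dimension is unavoidable in the first result. When the dimension may grow with $t$, the optimal rate of arbitrary LMO methods is $t^{-4}$ on strongly convex sets and $t^{-(q+2)/(q-1)}$ on $q$-uniformly convex sets, in the parameter ranges of \cite{pokutta}; see also \cite{grimmerliu}. In fixed dimension, cutting-plane methods converge linearly \cite{gls}. Our results thus concern the power of the \fw{} iteration, not oracle complexity.

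Several ingredients come from earlier work. We use the duality between \fw{} and mirror descent \cite{bach15} and the three-point identity for Bregman divergences \cite{chen}. Normalized steps of geometrically decreasing length go back to Shor and Goffin \cite{shor,goffin}. Alternating short steps into a valley with long steps along it is the idea of the ravine method \cite{gelfand}. Davis, Drusvyatskiy, and Jiang \cite{ddj} used that idea to prove local, nearly linear convergence of gradient descent under fourth-order growth. Recursive non-monotone schedules give polynomial speed-ups for gradient descent \cite{altschuler,gsw}. In our setting the valley need not be a manifold, and there may be valleys within valleys. We handle them by random sampling and a rank argument.

Section~\ref{sec.blueprint} defines the step-lengths and outlines the main proof. Section~\ref{sec.uniform} proves the upper bound. Section~\ref{sec.flat} proves the $t^{-2}$ barrier and the dichotomy, and Section~\ref{sec.growth} treats strong growth.

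\section{Framework and proof blueprint}\label{sec.blueprint}

\subsection{Preliminaries}

Norms are Euclidean. A \emph{convex body} is a compact convex set with nonempty interior. It is \emph{strictly convex} if its boundary contains no segment. A compact convex set $\cC$ is \emph{$(\alpha,q)$-uniformly convex}, with $\alpha>0$ and $q\ge2$, if
\begin{equation}\label{eq.uc}
\gamma\xx+(1-\gamma)\yy+\gamma(1-\gamma)\alpha\|\xx-\yy\|^q\zz\in\cC
\end{equation}
for all $\xx,\yy\in\cC$, $\gamma\in[0,1]$, and $\|\zz\|\le1$. Examples are the $\ell_p$-balls and the Schatten $p$-balls with $1<p<\infty$.

Objectives are differentiable on an open set containing the feasible region, and the LMO is a fixed deterministic selection of minimizers. We write
\begin{gather*}
D_f(\yy,\xx)=f(\yy)-f(\xx)-\ip{\nabla f(\xx)}{\yy-\xx},\\
\gap(\xx)=\max_{\vv\in\cC}\ip{\nabla f(\xx)}{\xx-\vv},\qquad
\subopt(\xx)=f(\xx)-\min_{\cC}f,
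\end{gather*}
and we abbreviate $\gap_t=\gap(\xx_t)$ and $\subopt_t=\subopt(\xx_t)$. Convexity gives $\subopt\le\gap$. Following \cite{pena,wpp}, the pair $(\cC,f)$ has \emph{strong $(M,r)$-growth} if
\begin{equation}\label{eq.growth}
D_f(\xx+\eta(\vv-\xx),\xx)\le\frac{M\eta^2}{2}\gap(\xx)^r
\end{equation}
for all $\xx\in\cC$, all $\eta\in[0,1]$, and all minimizers $\vv$ of $\ip{\nabla f(\xx)}{\cdot}$ over $\cC$.

\subsection{Multiscale step-lengths}

The run is divided into \emph{epochs} with parameters $J=2,4,8,\dots$. For a given $J$, set $N_0=1$ and
\begin{equation}\label{eq.param}
T_k=J^6N_{k-1}^4,\qquad N_k=JT_k,\qquad \pi_k=\frac1{4N_{k-1}},\qquad k=1,\dots,n.
\end{equation}
The epoch has $N_n=J^{e_n}$ iterations, where $e_n=7(4^n-1)/3$. Within the epoch we number them $t=0,\dots,N_n-1$.

Define the digits $j_k(t)=\lfloor t/T_k\rfloor\bmod J$. Draw independent coins $\xi_{k,t}\in\{0,1\}$ with $\mathbb P(\xi_{k,t}=1)=\pi_k$. Let $k(t)$ be the largest $k$ with $\xi_{k,t}=1$, and let $k(t)=1$ if there is none. The step-length is
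\begin{equation}\label{eq.length}
\lambda_t=\tau\cdot2^{-\sum_{k=k(t)}^n j_k(t)}.
\end{equation}
The factor $\tau$ is constant during the epoch. In the \emph{predetermined} version, $\tau=1$. In the \emph{rescaled} version, $\tau=\min\{1,\sqrt{\gap(\xx)}\}$, where $\xx$ is the first iterate of the epoch.

A \emph{$k$-stage} is a time interval $[iT_k,(i+1)T_k[$ with $i\in\N$, and its \emph{scale} is $\tau2^{-(j_k+\dots+j_n)}$. A \emph{$k$-sweep} is an interval $[iN_k,(i+1)N_k[$, and its scale is $\tau2^{-(j_{k+1}+\dots+j_n)}$. In both cases the digits involved are constant on the interval. A $k$-stage or $k$-sweep is \emph{intact} if it contains no time $t$ with $\xi_{k',t}=1$ for some $k'>k$. The following facts are immediate.
\begin{itemize}
\item A $0$-sweep is a single iteration. The epoch is an intact $n$-sweep of scale $\tau$.
\item For $k\ge1$, a $k$-sweep of scale $\lambda$ consists of $J$ consecutive $k$-stages of scales $\lambda,\lambda/2,\dots,2^{1-J}\lambda$.
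\item A $k$-stage of scale $\lambda$ consists of $T_k/N_{k-1}$ consecutive $(k-1)$-sweeps of scale $\lambda$.
\item On an intact $k$-stage of scale $\lambda$ we have $\lambda_t\le\lambda$. Equality holds if $\xi_{k,t}=1$, and also if $N_{k-1}$ divides $t$.
\end{itemize}

\subsection{Blueprint for the upper bound}

We show that each $n$-stage halves a bound on the distance to the optimizer, until that bound is exponentially small in $J$. A stage that fails to do so \emph{stalls}: it stays far from a point whose dual value is at least as good as those of its iterates. Three ingredients rule this out.
\begin{enumerate}
\item The coins $\xi_{k,t}$ try out randomly sampled directions at full length. In a stalled $k$-stage these trials make little progress. Hence the stage contains a $(k-1)$-sweep of small diameter whose directions are all nearly orthogonal to one vector (Lemma~\ref{lem:down}).
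\item The steps at the end of a sweep are so short that the direction is nearly constant. A sweep of small diameter thus passes from oscillation to straight motion, and at the transition it contains a stalled stage (Lemma~\ref{lem:cross}). Only this step uses uniform convexity.
\item Alternating these two facts produces $n+1$ linearly independent vectors (Lemma~\ref{lem:epoch}).
\end{enumerate}

\section{Uniformly convex setting}\label{sec.uniform}

In the lemmas of this section, $\cC\subseteq\R^m$ is $(\alpha,q)$-uniformly convex with $m\le n$, and $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient on $\cC$. Its minimizer over $\cC$ is $\xx^*$. We consider one epoch and condition on its first iterate and on $\tau\in\,]0,1]$.

Constants, including those hidden in $\lesssim$, $\asymp$, and $\cO$, depend only on $(n,\cC,f)$. We assume throughout that $J$ exceeds a sufficiently large constant. Put
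\[
d(\xx,\zz)=\sqrt{D_f(\xx,\zz)},\qquad
\ww_t=\vv_t-\xx_t,\qquad
\pp_t=\frac{\ww_t}{\|\ww_t\|},\qquad
\delta_t=\|\xx_{t+1}-\xx_t\|,
\]
with $\pp_t=0$ if $\ww_t=0$. Fix a constant $\kappa\ge1$ such that $\kappa^{-1}\|\xx-\zz\|\le d(\xx,\zz)\le\kappa\|\xx-\zz\|$ on $\cC\times\cC$. Away from $\zz$, the gradient of $d(\cdot,\zz)$ has norm at most $L\kappa/2$, so $d(\cdot,\zz)$ is Lipschitz with this constant. By \eqref{eq.rule},
\begin{equation}\label{eq.delta}
\delta_t\asymp\min\{\|\ww_t\|,\lambda_t\}.
\end{equation}

The \emph{iterates of} a time interval $I=[a,b[$ are $\xx_a,\dots,\xx_b$, and $\diam I$ denotes their diameter. The dual suboptimality
\[
\psi=\gap-\subopt
\]
is continuous and nonnegative, and it vanishes at $\xx^*$. We say that $\zz\in\cC$ \emph{dominates} $I$ if $\psi(\zz)\le\psi(\xx_t)$ for all $t\in I$. In particular, $\xx^*$ dominates every interval.

The first lemma is the usual mirror descent estimate, written in primal variables.

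\begin{lemma}[Comparison inequalities]\label{lem:basic}
For all $\zz\in\cC$, all $t$, and all $a\le b$,
\begin{gather}
\ip{\nabla f(\zz)-\nabla f(\xx_t)}{\ww_t}\ge\psi(\xx_t)-\psi(\zz)+D_f(\xx_t,\zz),\label{eq.key}\\
D_f(\xx_b,\zz)+\sum_{t=a}^{b-1}\eta_t\ip{\nabla f(\zz)-\nabla f(\xx_t)}{\ww_t}
\le D_f(\xx_a,\zz)+\cO\Big(\sum_{t=a}^{b-1}\lambda_t^2\Big).\label{eq.sum}
\end{gather}
If $\zz$ dominates $[a,b[$, then
\begin{equation}\label{eq.fejer}
d(\xx_b,\zz)^2\le d(\xx_a,\zz)^2+\cO\Big(\sum_{t=a}^{b-1}\lambda_t^2\Big)
\qquad\text{and}\qquad
\|\ww_t\|\gtrsim\|\xx_t-\zz\|\quad(a\le t<b).
\end{equation}
\end{lemma}

\begin{proof}
Since $\gap(\zz)\ge\ip{\nabla f(\zz)}{\zz-\vv_t}$, we have
\[
\gap(\zz)-f(\zz)\ge-\ip{\nabla f(\zz)}{\ww_t}-f(\xx_t)+D_f(\xx_t,\zz).
\]
Subtracting the identity $\gap_t-f(\xx_t)=-\ip{\nabla f(\xx_t)}{\ww_t}-f(\xx_t)$ gives \eqref{eq.key}. Next, sum the three-point identity
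\begin{equation}\label{eq.three}
D_f(\yy,\zz)=D_f(\xx,\zz)+\ip{\nabla f(\xx)-\nabla f(\zz)}{\yy-\xx}+D_f(\yy,\xx)
\end{equation}
over the pairs $(\xx,\yy)=(\xx_t,\xx_{t+1})$. Since $D_f(\xx_{t+1},\xx_t)\lesssim\lambda_t^2$, this gives \eqref{eq.sum}.

If $\zz$ dominates, then \eqref{eq.key} shows that each inner product in \eqref{eq.sum} is at least $D_f(\xx_t,\zz)\ge0$. It is also at most $L\|\xx_t-\zz\|\|\ww_t\|$. Both parts of \eqref{eq.fejer} follow.
\end{proof}

The next lemma shows that a trajectory with small net displacement has small diameter on most short blocks.

\begin{lemma}[Block diameters]\label{lem:blocks}
Let $[a_0,b_0[$ be the union of $B$ consecutive intervals $I_1,\dots,I_B$ of length $N$, and suppose that $\lambda_t\le\lambda$ on it. Then
\[
\sum_{i=1}^B\diam I_i\lesssim\log(2+N/\lambda)\,\big(\|\xx_{b_0}-\xx_{a_0}\|+B\sqrt N\lambda\big).
\]
\end{lemma}

\begin{proof}
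Let $\sigma=\sqrt N\lambda$. For $\gamma>0$, define
\[
\Psi_\gamma(\xx)=\min_{\zz\in\cC}\big\{\psi(\zz)/\gamma+d(\xx,\zz)\big\}.
\]
Each $\Psi_\gamma$ is $(L\kappa/2)$-Lipschitz. Fix a block $[a,b[$ and let $\rho$ be its diameter. Let $\yy$ be an iterate of the block with the smallest value of $\psi$. Applying \eqref{eq.fejer} from the time at which $\yy$ is visited gives $d(\xx_b,\yy)\lesssim\sigma$. Hence
\begin{equation}\label{eq.end}
\Psi_\gamma(\xx_b)\le\psi(\yy)/\gamma+\cO(\sigma).
\end{equation}

Let $\zz$ attain the minimum defining $\Psi_\gamma(\xx_a)$. If $\psi(\zz)\ge\psi(\yy)$, then $\Psi_\gamma(\xx_a)\ge\psi(\yy)/\gamma$. Otherwise $\zz$ dominates the block, so $d(\xx_b,\zz)\le d(\xx_a,\zz)+\cO(\sigma)$. In both cases,
\begin{equation}\label{eq.all}
\Psi_\gamma(\xx_a)-\Psi_\gamma(\xx_b)\ge-\cO(\sigma)\qquad\text{for every }\gamma>0.
\end{equation}

Now suppose that $\rho\ge K\sigma$, where $K\ge1$ is a sufficiently large constant. Choose $s\in\,]a,b]$ with $\|\xx_s-\xx_a\|\ge\rho/2$, and let $H=\sum_{t=a}^{s-1}\eta_t$. By \eqref{eq.key}, \eqref{eq.sum}, and \eqref{eq.three}, there are constants $c,K'>0$ such that every $\zz\in\cC$ satisfies
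\begin{align*}
H(\psi(\yy)-\psi(\zz))
&\le D_f(\xx_a,\zz)-D_f(\xx_s,\zz)+\cO(\sigma^2)\\
&=-D_f(\xx_s,\xx_a)-\ip{\nabla f(\xx_a)-\nabla f(\zz)}{\xx_s-\xx_a}+\cO(\sigma^2)\\
&\le-c\rho^2+K'\rho\,d(\xx_a,\zz).
\end{align*}
Let $\gamma$ be the power of two in $[K'\rho/H,\,2K'\rho/H[$. Dividing by $H\gamma$ and minimizing over $\zz$ gives $\Psi_\gamma(\xx_a)\ge\psi(\yy)/\gamma+c\rho/(2K')$. Together with \eqref{eq.end}, this yields
\begin{equation}\label{eq.one}
\Psi_\gamma(\xx_a)-\Psi_\gamma(\xx_b)\ge\frac{c\rho}{2K'}-\cO(\sigma).
\end{equation}

Since $\lambda\le\rho\lesssim H\le N$, we have $\lambda/N\lesssim\gamma\lesssim1$. Thus all values of $\gamma$ that arise lie in one set of $\cO(\log(2+N/\lambda))$ powers of two. Sum over this set and over the blocks, using \eqref{eq.one} where it applies and \eqref{eq.all} elsewhere. For each $\gamma$, the left sides telescope to at most $(L\kappa/2)\|\xx_{b_0}-\xx_{a_0}\|$. The blocks with $\rho<K\sigma$ have total diameter at most $BK\sigma$. The claim follows.
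\end{proof}

Set
\[
\Lambda_k=J^2\sqrt{T_k}=J^5N_{k-1}^2,\qquad\beta=5\kappa^2.
\]
An intact $k$-stage $[a,b[$ of scale $\lambda$ \emph{stalls at} $\zz\in\cC$ if $\zz$ dominates it and
\begin{equation}\label{eq.stall}
\beta^{-1}\Lambda_k\lambda\le\|\xx_t-\zz\|\le\beta\Lambda_k\lambda\qquad(a\le t\le b).
\end{equation}
The points $\zz$ used below depend on later coins. We therefore need a concentration event that does not refer to $\zz$. For a $k$-stage $[a,b[$ of scale $\lambda$, let $\chi_t$ be the truncation to $[-1,1]$ of
\[
\frac{\ip{\nabla f(\xx_a)-\nabla f(\xx_t)}{\pp_t}}{2L\beta\Lambda_k\lambda}.
\]
Let $\cE$ be the event that, for every $k\in\{1,\dots,n\}$ and every $k$-stage $[a,b[$ of the epoch,
\begin{equation}\label{eq.event}
\Big\|\sum_{t=a}^{b-1}(\xi_{k,t}-\pi_k)\,(1,\pp_t,\chi_t)\Big\|_\infty\le J\sqrt{T_k}.
\end{equation}

\begin{lemma}[Sampling]\label{lem:sample}
The event $\cE$ has probability at least $1-e^{-J}$.
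\end{lemma}

\begin{proof}
The vector $(1,\pp_t,\chi_t)\in[-1,1]^{m+2}$ is determined by the coins before time $t$. Each coordinate in \eqref{eq.event} is thus a sum of $T_k$ martingale differences of absolute value at most one. By the Azuma-Hoeffding inequality \cite{azuma}, its absolute value exceeds $J\sqrt{T_k}$ with probability at most $2e^{-J^2/2}$. There are at most $nJ^{e_n}$ stages, so a union bound finishes the proof.
\end{proof}

\begin{lemma}[From a stalled stage to a sweep]\label{lem:down}
Assume $\cE$. Suppose that an intact $k$-stage of scale $\lambda\ge2^{-nJ}$ stalls at $\zz$. Then it contains an intact $(k-1)$-sweep $S$, with first time $s$, such that
\begin{equation}\label{eq.orth}
\sum_{t\in S}|\ip{\uu}{\pp_t}|\lesssim\frac1J,
\qquad\text{where}\quad
\uu=\frac{\nabla f(\zz)-\nabla f(\xx_s)}{\|\nabla f(\zz)-\nabla f(\xx_s)\|}.
\end{equation}
If $k\ge2$, then in addition $\diam S\le\Lambda_{k-1}\lambda$.
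\end{lemma}

\begin{proof}
Write $[a,b[$ for the stage, and abbreviate $T=T_k$, $N=N_{k-1}$, and $\Lambda=\Lambda_k$. By \eqref{eq.key}, the numbers
\[
g_t=\ip{\nabla f(\zz)-\nabla f(\xx_t)}{\pp_t},\qquad a\le t<b,
\]
are nonnegative. By \eqref{eq.sum} and \eqref{eq.stall},
\[
\sum_t\delta_tg_t\lesssim\Lambda^2\lambda^2+T\lambda^2\lesssim\Lambda^2\lambda^2.
\]
By \eqref{eq.fejer} and \eqref{eq.stall}, we have $\|\ww_t\|\gtrsim\Lambda\lambda$. So \eqref{eq.delta} gives $\delta_t\gtrsim\lambda$ whenever $\xi_{k,t}=1$. Therefore $\sum_t\xi_{k,t}g_t\lesssim\Lambda^2\lambda$.

Since $\|\xx_t-\xx_a\|\le2\beta\Lambda\lambda$, no truncation occurs in $\chi_t$, and
\[
g_t=\ip{\nabla f(\zz)-\nabla f(\xx_a)}{\pp_t}+2L\beta\Lambda\lambda\chi_t.
\]
This is a linear function of $(\pp_t,\chi_t)$ whose coefficients are $\cO(\Lambda\lambda)$ and do not depend on $t$. By \eqref{eq.event},
\[
\Big|\sum_t(\xi_{k,t}-\pi_k)g_t\Big|\lesssim\Lambda\lambda J\sqrt T\le\Lambda^2\lambda.
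\]
It follows that $\sum_tg_t\lesssim N\Lambda^2\lambda$.

The stage consists of $B=T/N=J^6N^3$ sweeps of level $k-1$. They have the following properties.
\begin{enumerate}
\item The average of $\sum_{t\in S}g_t$ over these sweeps $S$ is $\cO(N\Lambda^2\lambda/B)=\cO(\Lambda\lambda/J)$.
\item The average of $\diam S$ is $\cO(J\sqrt N\lambda)$. This follows from Lemma~\ref{lem:blocks}, because $\log(2+N/\lambda)\lesssim J$ and $\|\xx_b-\xx_a\|\lesssim\Lambda\lambda\le B\lambda$.
\item At most $B/3$ of the sweeps are not intact. Indeed, \eqref{eq.event} gives $\sum_t\xi_{k,t}\le B/4+J^4N^2\le B/3$.
\end{enumerate}
In each of the first two items, at most $B/4$ sweeps exceed four times the average. Hence some intact sweep $S$ satisfies
\[
\sum_{t\in S}g_t\lesssim\Lambda\lambda/J\qquad\text{and}\qquad\diam S\lesssim J\sqrt N\lambda.
\]
For $k\ge2$ we have $J\sqrt N=\Lambda_{k-1}/\sqrt J$, which proves the diameter bound. Finally, $\|\xx_t-\xx_s\|\lesssim N\lambda$ for $t\in S$, so
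\[
\sum_{t\in S}|\ip{\nabla f(\zz)-\nabla f(\xx_s)}{\pp_t}|
\le\sum_{t\in S}g_t+\cO(N^2\lambda)\lesssim\Lambda\lambda/J.
\]
Dividing by $\|\nabla f(\zz)-\nabla f(\xx_s)\|\ge\mu\|\zz-\xx_s\|\gtrsim\Lambda\lambda$ gives \eqref{eq.orth}.
\end{proof}

From now on, let $\epsilon=2^{-J/(3q)}$.

\begin{lemma}[From a sweep to a stalled stage]\label{lem:cross}
Let $k\ge1$, and let $S$ be an intact $k$-sweep of scale $\lambda$ with $\diam S\le\Lambda_k\lambda$. Suppose that its iterates are at distance at least $\epsilon$ from $\xx^*$. Then some $k$-stage $I\subseteq S$ stalls at a point $\zz$. Moreover, for each $s\in I$, the unit vector $(\zz-\xx_s)/\|\zz-\xx_s\|$ is a linear combination of $(\pp_t)_{t\in S}$ with coefficients in $[-1,1]$.
\end{lemma}

\begin{proof}
We first show that the last stage of $S$ moves almost in a straight line. For $t\in S$, optimality of $\xx^*$ and strong convexity give $\ip{\nabla f(\xx_t)}{\xx_t-\xx^*}\ge\mu\|\xx_t-\xx^*\|^2$. Hence $\|\nabla f(\xx_t)\|\ge\mu\epsilon$. Also, $\|\ww_t\|\gtrsim\epsilon$ by \eqref{eq.fejer}.

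For $s,t\in S$, apply \eqref{eq.uc} at the midpoint of $\vv_s$ and $\vv_t$, in the direction $-\nabla f(\xx_s)$. The optimality of $\vv_s$, and then that of $\vv_t$, give
\[
\frac\alpha2\|\nabla f(\xx_s)\|\|\vv_t-\vv_s\|^q
\le\ip{\nabla f(\xx_s)}{\vv_t-\vv_s}
\le\ip{\nabla f(\xx_s)-\nabla f(\xx_t)}{\vv_t-\vv_s}.
\]
The first inequality is the scaling inequality of \cite{kerdreux}. We obtain $\|\vv_t-\vv_s\|^{q-1}\lesssim\|\xx_t-\xx_s\|/\epsilon$.

The last stage has scale $\lambda'=2^{1-J}\lambda\le2^{1-J}$. For $s,t$ in this stage,
\[
\|\xx_t-\xx_s\|\le\cO(T_k2^{-J})\le2^{-J/2}=\epsilon^{3q/2}.
\]
Consequently $\|\ww_t-\ww_s\|\lesssim\epsilon^{3/2}$ and $\|\pp_t-\pp_s\|\lesssim\epsilon^{1/2}$, so $\ip{\pp_s}{\pp_t}\ge1/2$. At least $T_k/N_{k-1}\ge J\Lambda_k$ steps of the stage have $\lambda_t=\lambda'$, and \eqref{eq.delta} gives $\delta_t\gtrsim\lambda'$ for these steps. The displacement over the last stage therefore exceeds $\Lambda_k\lambda'$.

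Number the stages of $S$ by $j=0,\dots,J-1$. Let $R_j$ be the interval from the start of stage $j$ to the end of $S$. The inequality $\diam R_j\le\Lambda_k2^{-j}\lambda$ holds for $j=0$ and fails for $j=J-1$. So there is a $j$ such that, with $\bar\lambda=2^{-j}\lambda$,
\[
\diam R_j\le\Lambda_k\bar\lambda\qquad\text{and}\qquad\diam R_{j+1}>\Lambda_k\bar\lambda/2.
\]
Let $I$ be stage $j$, and let $\zz$ minimize $\psi$ among the iterates of $R_j$. Then $\zz$ dominates $R_j$, and the upper bound in \eqref{eq.stall} holds for $I$.

Some iterate $\xx_{t'}$ of $R_{j+1}$ satisfies $\|\xx_{t'}-\zz\|\ge\Lambda_k\bar\lambda/4$. Since $\sum_{t\in R_j}\lambda_t^2\le\frac43T_k\bar\lambda^2$, inequality \eqref{eq.fejer} shows that every iterate $\xx_s$ of $I$ satisfies
\[
d(\xx_s,\zz)^2\ge\frac{\Lambda_k^2\bar\lambda^2}{16\kappa^2}-\cO(T_k\bar\lambda^2)\ge\frac{\Lambda_k^2\bar\lambda^2}{25\kappa^2}.
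\]
This gives the lower bound in \eqref{eq.stall}.

Finally, $\zz-\xx_s$ is, up to sign, a sum of consecutive steps $\delta_t\pp_t$ with $t\in R_j$. Each of them has $\delta_t\lesssim\bar\lambda$, and so $\delta_t\le\|\zz-\xx_s\|$.
\end{proof}

We can now prove the main technical lemma.

\begin{lemma}[One epoch]\label{lem:epoch}
Suppose that the first iterate of the epoch satisfies $d(\xx_0,\xx^*)\le\Lambda_n\tau$. On the event $\cE$, its last iterate satisfies $\gap(\xx_{N_n})\le2^{-J/(4q)}$.
\end{lemma}

\begin{proof}
We claim that no $n$-stage of scale at least $\epsilon$ stalls at $\xx^*$. Suppose that $I_n$ is such a stage, and set $\zz_n=\xx^*$. By \eqref{eq.stall}, all iterates of $I_n$ are at distance at least $\epsilon$ from $\xx^*$. All stages inside $I_n$ have scale at least $2^{-(n-1)J}\epsilon\ge2^{-nJ}$. We may therefore apply Lemmas~\ref{lem:down} and~\ref{lem:cross} in alternation. This gives
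\[
I_n\supseteq S_{n-1}\supseteq I_{n-1}\supseteq\dots\supseteq I_1\supseteq S_0=\{t_0\},
\]
where the $k$-stage $I_k$ stalls at a point $\zz_k$.

For $k\ge1$, let $s_k$ be the first time of $S_{k-1}$. Let $\uu_k$ and $\yy_k$ be the unit vectors in the directions $\nabla f(\zz_k)-\nabla f(\xx_{s_k})$ and $\zz_k-\xx_{s_k}$, respectively. Set $\uu_0=\yy_0=\pp_{t_0}$, which is a unit vector by \eqref{eq.fejer}. Consider the matrix
\[
G=\big(\ip{\uu_i}{\yy_k}\big)_{i,k=0}^n.
\]
Its entries have absolute value at most one, and its diagonal entries are at least $\mu/L$.

Let $i>k$. The vector $\yy_k$ is a combination of $(\pp_t)_{t\in S_k}$ with coefficients in $[-1,1]$, and $S_k\subseteq S_{i-1}$. Hence \eqref{eq.orth} gives $|G_{ik}|\lesssim1/J$. Every permutation other than the identity uses such an entry, so
\[
\det G\ge(\mu/L)^{n+1}-\cO(1/J)>0.
\]
This is impossible, because $\yy_0,\dots,\yy_n$ lie in $\R^m$ and $m\le n$. The claim is proved.

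Next, consider an $n$-stage $[a,b[$ of scale $\lambda\ge\epsilon$ with $d(\xx_a,\xx^*)\le\Lambda_n\lambda$. Suppose that $d(\xx_b,\xx^*)>\Lambda_n\lambda/2$. Applying \eqref{eq.fejer} on $[a,t[$ and on $[t,b[$ then gives
\[
\Lambda_n\lambda/3\le d(\xx_t,\xx^*)\le2\Lambda_n\lambda\qquad(a\le t\le b),
\]
so the stage stalls at $\xx^*$. Hence $d(\xx_b,\xx^*)\le\Lambda_n\lambda/2$.

Some $n$-stage has scale below $\epsilon$, because $2^{1-J}<\epsilon$. By induction, the first such stage starts at a point with $d(\cdot,\xx^*)\le\Lambda_n\epsilon$. The remaining squared lengths sum to at most $\frac43T_n\epsilon^2$. By \eqref{eq.fejer}, we get $\|\xx_{N_n}-\xx^*\|\lesssim\Lambda_n\epsilon$.

The function $\gap$ is a maximum of uniformly Lipschitz functions on $\cC$, and it vanishes at $\xx^*$. Thus
\begin{equation}\label{eq.gaplip}
\gap(\xx)\lesssim\|\xx-\xx^*\|.
\end{equation}
Since $\Lambda_n$ is a fixed power of $J$, the lemma follows.
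\end{proof}

\begin{theorem}[Uniformly convex sets]\label{thm:upper}
Let $\cC\subseteq\R^n$ be $(\alpha,q)$-uniformly convex, let $f$ be admissible, and let $c_n=4^{-(n+1)}$. Run Algorithm~\ref{alg:fw} from any $\xx_0\in\cC$ with the step-sizes \eqref{eq.rule} and the lengths \eqref{eq.length}. Then, with probability one, the following holds for all sufficiently large $t$:
\begin{align*}
\min_{i\le t}\gap_i&\le\exp(-t^{c_n})&&\text{in the predetermined version},\\
\subopt_t\le\gap_t&\le\exp(-t^{c_n})&&\text{in the rescaled version}.
\end{align*}
\end{theorem}

\begin{proof}
Write $f=h\circ A$, and regard $A$ as a map onto its range $\R^m$, where $m\le n$. The case $m=0$ is trivial. The image of the unit ball contains a ball around the origin, so $A\cC$ is $(\alpha',q)$-uniformly convex for some $\alpha'>0$. Moreover, $D_f(\vv,\xx)=D_h(A\vv,A\xx)$. The points $A\xx_t$ are therefore \fw{} iterates for $(A\cC,h)$ under the same rule, with the same gaps. So we may assume that we are in the setting of the preceding lemmas.

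If $\tau=0$ in some epoch, the iterate is optimal and never moves again. Otherwise, the hypothesis of Lemma~\ref{lem:epoch} holds in both versions for large $J$, since $d(\cdot,\xx^*)$ is bounded and $d(\xx,\xx^*)^2\le\subopt(\xx)\le\gap(\xx)$. By Lemma~\ref{lem:sample} and the Borel-Cantelli lemma, almost surely all but finitely many epochs $J$ end with a gap of at most $2^{-J/(4q)}$.

Now count iterations from the start of the run, and let a large $t$ lie in the epoch with parameter $2J$. Then $t\le2(2J)^{e_n}$, so $J\ge t^{1/e_n}/4$. The previous epoch gives $\min_{i\le t}\gap_i\le2^{-J/(4q)}$.

In the rescaled version, the current epoch has $\tau\le2^{-J/(8q)}$. It starts within $\cO(\tau)$ of $\xx^*$, and each of its steps has length $\cO(\tau)$. By \eqref{eq.gaplip},
\[
\gap_t\lesssim(2J)^{e_n}2^{-J/(8q)}.
\]
Both claims follow because $1/e_n>c_n$.
\end{proof}

\section{Flat boundary setting}\label{sec.flat}

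Theorem~\ref{thm:upper} needs an LMO that varies continuously. We now show that a flat piece of the boundary obstructs every step-size rule. The hypothesis of the next theorem holds for every full-dimensional polytope with $n\ge2$. It also holds for the nuclear norm ball of matrices with at least two rows and two columns.

\begin{theorem}[A barrier for all step-sizes]\label{thm:flat}
Let $\cC\subseteq\R^n$ be a convex body, and let $\xx^*$ be a boundary point that is not in the closure of the set of extreme points. Then there is a strongly convex $f\colon\R^n\to\R$ with Lipschitz gradient and minimizer $\xx^*$ that has the following property. For every $\xx_0\in\cC\setminus\{\xx^*\}$ there is $c>0$ such that every run of Algorithm~\ref{alg:fw} from $\xx_0$, with arbitrary $\eta_t\in[0,1]$ and with extreme points $\vv_t$, satisfies
\[
\subopt_t\ge\frac{c}{(t+1)^2}\qquad\text{for all }t\in\N.
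\]
\end{theorem}

\begin{proof}
Translate and scale so that $\xx^*=0$ and $\cC$ has diameter one. Choose a unit vector $\ba$ such that $u(\xx):=\ip{\ba}{\xx}\ge0$ on $\cC$. Let $\theta=\frac14\max_{\cC}u\in\,]0,\frac14]$, and let $\rho\in\,]0,1]$ be the distance from $0$ to the set of extreme points. Define
\[
f(\xx)=\frac12\|\xx\|^2+\frac1{\theta^2}\big(\theta\|\xx\|-u(\xx)\big)_+^2.
\]
This function is $1$-strongly convex and is minimized at $0$. For $\xx\ne0$,
\[
\nabla f(\xx)=\xx+b(\xx)\Big(\theta\frac{\xx}{\|\xx\|}-\ba\Big),
\qquad b(\xx)=\frac2{\theta^2}\big(\theta\|\xx\|-u(\xx)\big)_+.
\]
The gradient is positively homogeneous of degree one and Lipschitz on the unit sphere, so it is Lipschitz on $\R^n$.

Consider the potential
\[
V(\xx)=\max\Big\{u(\xx),\ \frac{u(\xx)}2+\frac{\theta\|\xx\|}4\Big\},
\]
which satisfies $0<V(\xx)\le\|\xx\|$ on $\cC\setminus\{0\}$. We claim that every step $\xx'=(1-\eta)\xx+\eta\vv$ from a point $\xx\ne0$ satisfies
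\begin{equation}\label{eq.barrier}
V(\xx')\ge\max\{(1-\eta)V(\xx),\ \eta\theta\rho/4\}.
\end{equation}
There are two cases.
\begin{enumerate}
\item Suppose that $u(\xx)<\theta\|\xx\|/2$, so that $V(\xx)$ equals its second term. Then $b(\xx)\ge\|\xx\|/\theta$, and $\nabla f(\xx)/b(\xx)$ lies within $2\theta$ of $-\ba$. Since $\cC$ has diameter one, the LMO returns a point with $u(\vv)\ge\max_{\cC}u-2\theta=2\theta$. Using $\|\xx'\|\ge(1-\eta)\|\xx\|-\eta$, we get
\[
V(\xx')\ge\frac{u(\xx')}2+\frac{\theta\|\xx'\|}4\ge(1-\eta)V(\xx)+\frac34\eta\theta.
\]
\item Suppose that $u(\xx)\ge\theta\|\xx\|/2$, so that $V(\xx)=u(\xx)$. Then $V(\xx')\ge u(\xx')\ge(1-\eta)V(\xx)$. Since $\|\vv\|\ge\rho$, we also have
\[
V(\xx')\ge\frac{(1-\eta)u(\xx)}2+\frac\theta4\big(\eta\rho-(1-\eta)\|\xx\|\big)\ge\frac{\eta\theta\rho}4.
\]
\end{enumerate}
This proves \eqref{eq.barrier}. In particular, $\xx'\ne0$. Writing $1=(1-\eta)+\eta$ and bounding both terms by \eqref{eq.barrier} gives
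\[
\frac1{V(\xx')}\le\frac1{V(\xx)}+\frac4{\theta\rho}.
\]
Therefore
\[
\subopt_t\ge\frac12V(\xx_t)^2\ge\frac12\Big(\frac1{V(\xx_0)}+\frac{4t}{\theta\rho}\Big)^{-2}.\qedhere
\]
\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:flat} classify the semialgebraic convex bodies.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\cC\subseteq\R^n$ be a convex body.
\begin{enumerate}
\item If $\cC$ is strictly convex and semialgebraic, then the conclusions of Theorem~\ref{thm:upper} hold for every admissible objective, every LMO, and every starting point.
\item If $\cC$ is not strictly convex, then there are an admissible objective and an LMO returning extreme points such that $\subopt_t=\Omega(t^{-2})$ for every non-optimal starting point and every step-size sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part we use the \L{}ojasiewicz inequality \cite[Corollary~2.6.7]{bcr}. It states that if $\varphi_1,\varphi_2$ are continuous semialgebraic functions on a compact semialgebraic set and $\varphi_1^{-1}(0)\subseteq\varphi_2^{-1}(0)$, then $|\varphi_1|\ge\alpha|\varphi_2|^q$ for some $\alpha>0$ and some integer $q$, which we may take to be at least $2$.

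On $\cC\times\cC$, let $\varphi_1(\xx,\yy)$ be the distance from $(\xx+\yy)/2$ to $\partial\cC$, and let $\varphi_2(\xx,\yy)=\|\xx-\yy\|$. Strict convexity gives the inclusion of zero sets. The distance to $\partial\cC$ is concave on $\cC$, so its value at $\gamma\xx+(1-\gamma)\yy$ is at least $2\min\{\gamma,1-\gamma\}\alpha\|\xx-\yy\|^q$. Hence \eqref{eq.uc} holds, and Theorem~\ref{thm:upper} applies.

For the second part, let $[\yy,\zz]\subseteq\partial\cC$ with $\yy\ne\zz$. Let $\ba$ be the normal of a supporting hyperplane at the midpoint of this segment. Then $\ba\perp\zz-\yy$, so
\[
A\xx=\big(\ip{\ba}{\xx},\ip{\zz-\yy}{\xx}\big)
\]
maps $\cC$ onto a planar convex body whose boundary contains the segment $[A\yy,A\zz]$. Near the midpoint of that segment, the boundary of $A\cC$ coincides with the segment. The midpoint is thus not a limit of extreme points.

Let $h$ be the objective that Theorem~\ref{thm:flat} provides for $A\cC$, and let $f=h\circ A$. Let the LMO first choose an extreme minimizer $\bar\vv$ over $A\cC$, and then return an extreme point of the face $\cC\cap A^{-1}\bar\vv$. Such a point is extreme in $\cC$. The points $A\xx_t$ form a run to which Theorem~\ref{thm:flat} applies.
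\end{proof}

\section{Strong growth setting}\label{sec.growth}

Uniformly convex sets on which $\nabla f$ does not vanish are the standard examples of strong growth \cite{wpp}. One might therefore hope to replace uniform convexity by strong growth in Theorem~\ref{thm:upper}. The next result shows that, for $0<r<1$, strong growth alone does not allow any improvement of the exponent in \cite[Theorem~3.2]{source}.

\begin{theorem}[Strong $(M,r)$-growth]\label{thm:growth}
Let $r\in\,]0,1[$ and $f(\xx)=\frac12\|\xx+\ee_3\|^2$ on $\R^3$. There is a compact convex set $\cC\ni(1,1,1)$ such that $(\cC,f)$ has strong $(12,r)$-growth and the following holds for some $c>0$. Every run of Algorithm~\ref{alg:fw} from $\xx_0=(1,1,1)$, with arbitrary $\eta_t\in[0,1]$ and with extreme points $\vv_t$, satisfies
\[
\subopt_t\ge c\,(t+1)^{-\frac1{1-r}}\qquad\text{for all }t\in\N.
\]
\end{theorem}

\begin{proof}
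In this proof, constants depend only on $r$. They do not depend on the small number $\sigma\in\,]0,1[$, which is fixed at the end. Let $\cC$ be the convex hull of the \emph{generators}
\[
P^\pm(s)=(s,\pm s^r,s^2)\quad(0\le s\le1),
\qquad
Q^\pm(s)=(-s,\pm\tfrac12s^r,s^2)\quad(0\le s\le\sigma).
\]
Every extreme point is a generator. Write $\xx=(u,w,z)\in\cC$ and $\zeta=1+z\in[1,2]$. The minimizer of $f$ over $\cC$ is $0$, and $\subopt(\xx)=z+\frac12\|\xx\|^2$.

The LMO maximizes $-\ip{\nabla f(\xx)}{\cdot}$. With the better choice of sign, the values of this function on the two families are
\[
\varphi_P(s)=-us+|w|s^r-\zeta s^2,
\qquad
\varphi_Q(s)=us+\tfrac12|w|s^r-\zeta s^2.
\]
Let $\varphi^*\ge0$ be the maximum value.

\medskip\noindent\emph{Growth.}
Every generator lies in the convex set $\{\xx:z\ge0,\ \|\xx\|\le\sqrt3\,z^{r/2}\}$, and hence so does $\cC$. Let $s$ be the parameter of a maximizing generator. For $\gamma\in\,]0,1[$, comparison with the parameter $\gamma s$ and the bound $\gamma^r\ge\gamma$ give
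\[
\varphi^*\ge\gamma(\varphi^*+\zeta s^2)-\gamma^2\zeta s^2.
\]
Dividing by $1-\gamma$ after rearranging, and letting $\gamma\to1$, yields $s^2\le\varphi^*$. Every maximizer $\vv$ is a convex combination of maximizing generators, so its third coordinate is at most $\varphi^*$. Since $\gap(\xx)=\|\xx\|^2+z+\varphi^*$, we obtain
\[
\|\vv-\xx\|^2\le2\|\vv\|^2+2\|\xx\|^2\le12\,\gap(\xx)^r.
\]
This is \eqref{eq.growth} with $M=12$.

\medskip\noindent\emph{The selected generator.}
Suppose that $u>0$ or $w\ne0$. Then $\varphi^*>0$, so the selected generator has a parameter $s>0$. We record three facts.

If it is of type $P$, then $s=1$ or $\varphi_P'(s)=0$. Since $|w|\le1$, in both cases
\begin{equation}\label{eq.P}
|w|\le r^{-1}(u_++4s)s^{1-r}.
\end{equation}
If it is of type $Q$, then $\varphi_Q(s)\ge\varphi_P(s)$ and $\varphi_Q(s)\ge0$. These inequalities give
\begin{equation}\label{eq.Q}
|w|\le4us^{1-r}\qquad\text{and}\qquad s\le3u.
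\end{equation}
Finally, let $u>0$ and $s_0=\min\{u/4,\sigma\}$. The function $\varphi_Q$ is strictly increasing on $[0,s_0]$. Also, $\varphi_Q(s_0)>\frac12|w|s_0^r\ge\varphi_P(s')$ for all $s'\le2^{-1/r}s_0$. Hence
\begin{equation}\label{eq.slow}
s\ge s_0\ \text{ for type }Q,\qquad s\ge2^{-1/r}s_0\ \text{ for type }P.
\end{equation}

\medskip\noindent\emph{The potential.}
Let $\nu=\frac{3-2r}{2-r}$. Then $\nu>1$, $r\nu<1$, and $(2-r)(\nu-1)=1-r$. Define
\[
V=u+c_0|w|^\nu,
\]
where the constant $c_0>0$ is chosen in Case 1 below. Suppose that $V>0$, so that the three facts apply. Primes denote values after a step of size $\eta$. We always have
\begin{equation}\label{eq.move}
u'\ge(1-\eta)u-\eta s,\qquad|w'|\ge\tfrac12\eta s^r-(1-\eta)|w|.
\end{equation}
We distinguish three cases.
\begin{enumerate}
\item The generator is of type $P$ and $s\ge2u$. Then $u'\ge u+\eta s/2$. By \eqref{eq.P}, $|w|\lesssim s^{2-r}$, and so $|w'-w|\lesssim\eta s^r$. By convexity,
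\[
|w'|^\nu\ge|w|^\nu-\nu|w|^{\nu-1}|w'-w|\ge|w|^\nu-K_0\eta s
\]
for a constant $K_0$. With $c_0=1/(2K_0)$, we get $V'\ge V$.

\item Case 1 does not hold and $u\le4\sigma$. By \eqref{eq.P}--\eqref{eq.slow}, we have $u>0$, $u\lesssim s\le3u$, and $|w|\lesssim u^{2-r}$. In particular, $u\le V\le u+\cO(u^{3-2r})$. Write $\eta=\omega u^{2-2r}$ with $\omega\ge0$. By \eqref{eq.move}, there are constants $c_1,K_1>0$ such that
\[
V'\ge u+u^{3-2r}\big(c_0(c_1\omega-K_1)_+^\nu-4\omega\big).
\]
Since $\nu>1$, the last factor is bounded below uniformly in $\omega$. Thus $V'\ge V(1-K_2V^{2-2r})$ for a constant $K_2$.

As $V\lesssim\sigma$, we have $K_2V^{2-2r}\le1/2$ if $\sigma$ is small. The bound $(1-y)^{-2}\le1+6y$ on $[0,\frac12]$ now gives $V'>0$ and
\[
(V')^{-(2-2r)}\le V^{-(2-2r)}+6K_2.
\]

\item Case 1 does not hold and $u>4\sigma$. For type $P$, \eqref{eq.slow} gives $V'\ge u'\ge\min\{u,s\}\ge2^{-1/r}\sigma$.

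For type $Q$, \eqref{eq.slow} gives $s=\sigma$. If $(1-\eta)u\ge2\sigma$, then $V'\ge u'\ge\sigma$. Otherwise $\eta\ge1/2$, and \eqref{eq.Q} gives $(1-\eta)|w|\le8\sigma^{2-r}$. For small $\sigma$, \eqref{eq.move} then yields $|w'|\ge\sigma^r/8$ and
\[
V'\ge-\sigma+c_0(\sigma^r/8)^\nu\ge\sigma,
\]
where the last step uses $r\nu<1$.
\end{enumerate}
Fix $\sigma$ small enough for Cases 2 and 3. The potential is positive at $\xx_0$. In every case it stays positive, and $V^{-(2-2r)}$ increases by at most a constant per iteration. Hence $V(\xx_t)\gtrsim(t+1)^{-1/(2-2r)}$. Since $V(\xx)\le(1+c_0)\|\xx\|$ on $\cC$ and $\subopt(\xx)\ge\frac12\|\xx\|^2$, the theorem follows.
\end{proof}

By \cite[Theorem~3.2]{source}, the step-size \eqref{eq.log} achieves $\tilde\cO(t^{-1/(1-r)})$ on every instance with strong $(M,r)$-growth. Theorem~\ref{thm:growth} shows that no other step-size rule improves this guarantee by more than a polylogarithmic factor. Letting $r\to0$ also shows that no step-size rule guarantees an exponent above $1$ on general compact convex sets, even for projection problems in $\R^3$.

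\section{Discussion}

For admissible objectives on a semialgebraic convex body, the best exponent that step-sizes can guarantee for \fw{} is either infinite or at most two, and strict convexity decides which. Strong growth with $0<r<1$ does not detect this distinction. Over that class, the log-adaptive step-size already has the optimal exponent.

Theorem~\ref{thm:upper} is not a proposal for a practical default. The exponent $c_n$ decays exponentially with $n$, and the proof needs $J$ to exceed a constant that is exponential in $n$. We have not optimized either quantity, and we report no numerical experiments.

Two questions remain open. The first is whether superpolynomial convergence on uniformly convex sets is possible with purely open-loop step-sizes, that is, without the normalization in \eqref{eq.rule}. The second is whether some step-size rule achieves it for every smooth convex objective. Our rank argument compares Bregman divergences across scales and does not extend to that case.

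\end{document}
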